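# The Exact Exponent of Tolerable Non-Invariance for Unstable Linear Modes Under Average Dwell and Leave Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum, Liu, Qin and Stursberg certify contraction of switched systems with only non-contracting modes by seminorms whose kernels are invariant under all modes. This paper determines how far that invariance can be relaxed. Consider $2\le M\le n$ linear modes in $\mathbb R^n$, each with an eigenvalue of real part at least $a>0$. All transitions are allowed, subject to a common average dwell time $\underline\tau$, average leave time $\overline\tau>\underline\tau$ and chatter bound $N$. The norms of the modes are at most a fixed $L>a\overline\tau/\underline\tau$. Among the systems that contract for all these signals, the largest distance from having a nontrivial common invariant subspace is $\exp(-2a\overline\tau N/(n-M+1))$ for large $N$, up to factors polynomial in $N$. The same holds for nested chains of up to $M-1$ invariant subspaces, and it fails for longer chains. The extremal systems are certified by an extension of the seminorm criterion to almost invariant kernels, which also covers nonlinear modes.

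## 1. Introduction

A switched system is contracting if its trajectories approach each other exponentially. This can happen even when no single mode is contracting. The admissible switching signals are commonly described by average dwell times (Hespanha and Morse, 1999; Zhao et al., 2012) and average leave times (Yin et al., 2023). Both notions include a *chatter bound*, which limits how far the number of switches may deviate from its average.

Baum et al. (2025) treat the case in which all modes are non-contracting. They use a separating family of seminorms, and require the kernel of each seminorm to be infinitesimally invariant under every mode. They describe this requirement as restrictive and leave its relaxation to future work.

Several results are close to this question. Converse Lyapunov theorems are available for average dwell time with a stability estimate covering all chatter bounds (Della Rossa and Tanwani, 2025), and for hard bounds on each switching interval (Protasov and Kamalov, 2022; Della Rossa, 2024). Yang and Liberzon (2015) give a sufficient small-gain condition for two coupled switched systems with unstable modes. For unconstrained matrix products, Kozyakin (2010) bounds the eccentricity of extremal norms by a measure of irreducibility. These results do not say how much invariance is needed at a given chatter bound, and no sharp bound of this kind appears to be known.

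The present paper shows that, for $M\le n$ bounded linear modes with instability rate at least $a$, the tolerable violation of invariance decays in the chatter bound $N$ with the exact exponent

$$\frac{2a\overline\tau}{n-M+1}.$$

The upper bound on the tolerance concerns the system itself, so it limits every contraction criterion for this class of signals. The matching lower bound is reached with the quadratic seminorms of Baum et al. (2025).

Three known ideas enter the upper bound: one norm per node of a switching graph (Philippe et al., 2016), absolutely convex hulls of short products (Kozyakin, 2010, following his work with Pokrovskii), and the staircase orthogonalization used in controllability tests (Paige, 1981). The exact exponent additionally needs a signal that uses both chatter allowances in full, and a dimension count shared by all subspaces of a chain.

Sec. 2 states the problem. Sec. 3 proves the two bounds and combines them in Theorem 3. Sec. 4 gives numerical examples, and Sec. 5 concludes.

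## 2. Problem Description

Consider the switched system

$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(t)\in\mathbb R^n,\quad t\ge0, \tag{1}$$

with modes $q\in\mathcal M=\{1,\dots,M\}$, $M\ge2$. The vector fields are $C^1$ and forward complete, with Jacobians $A_q(x)$. The signal $\sigma$ is piecewise constant and right-continuous, with finitely many switches in bounded intervals.

For linear modes $f_q(x)=A_qx$, write $\mathbf A=(A_1,\dots,A_M)$ and let $\Phi_\sigma(t)$ be the transition matrix from $0$ to $t$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced norm, and $\Pi_{\mathbb K}$ is the orthogonal projection onto $\mathbb K$.

**Definition 1 (Contraction).** System (1) is *contracting* for $\sigma$ if there are $\alpha,c>0$ such that any two solutions satisfy $\|x(t)-\tilde x(t)\|\le\alpha e^{-ct}\|x(0)-\tilde x(0)\|$ for all $t\ge0$.

Let $N_q(s,t)$ be the number of activations of mode $q$ in $(s,t]$, and let $T_q(s,t)$ be its active time in that interval. Fix $0<\underline\tau<\overline\tau$.

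**Definition 2 (Average Dwell and Leave Time).** For an integer $N\ge2$, the class $\Sigma_N$ consists of all signals such that

$$\frac{T_q(s,t)}{\overline\tau}-N\;\le\;N_q(s,t)\;\le\;\frac{T_q(s,t)}{\underline\tau}+N \tag{2}$$

for all $q\in\mathcal M$ and $0\le s\le t$.

These are the conditions used by Baum et al. (2025), with the same constants for all modes. The constant on the left is added there. It has to be subtracted, since otherwise the inequality fails on intervals where $q$ is inactive.

A subspace $\mathbb K$ is invariant under $A_q$ exactly when $(I-\Pi_{\mathbb K})A_q\Pi_{\mathbb K}=0$. The next definition measures the violation of this identity for the best choice of subspaces.

**Definition 3 (Invariance Defect).** For $2\le k\le n$, let

$$\delta_k(\mathbf A)=\min_{\{0\}\ne\mathbb K_1\subsetneq\dots\subsetneq\mathbb K_{k-1}\subsetneq\mathbb R^n}\ \max_{q,j}\ \|(I-\Pi_{\mathbb K_j})A_q\Pi_{\mathbb K_j}\|.$$

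The minimum exists by compactness, and $\delta_2\le\dots\le\delta_n$. The number $\delta_2(\mathbf A)$ is the distance, in the norm $\max_q\|A_q\|$, from $\mathbf A$ to the tuples with a nontrivial common invariant subspace.

For $a,L>0$, the linear modes under study satisfy

$$\|A_q\|\le L,\qquad A_q\text{ has an eigenvalue with real part at least }a,\qquad q\in\mathcal M. \tag{3}$$

The problem is to determine the largest defect that is compatible with contraction:

$$\Delta_k(N)=\sup\{\delta_k(\mathbf A):\ \mathbf A\text{ satisfies (3) and is contracting for every }\sigma\in\Sigma_N\}.$$

### 2.1 Mathematical Preliminaries

Unless stated otherwise, $C$ denotes a positive constant that depends only on $n,M,L,\underline\tau,\overline\tau$ and may change between occurrences. A *word* of length $j$ is a product of $j$ of the matrices $A_q$, the empty word being $I$.

For a set $\mathcal X$ of matrices, $\operatorname{aco}\mathcal X$ is the set of finite real combinations $\sum c_jX_j$ with $X_j\in\mathcal X$ and $\sum|c_j|\le1$. Note that $(\operatorname{aco}\mathcal X)(\operatorname{aco}\mathcal Y)\subseteq\operatorname{aco}(\mathcal X\mathcal Y)$.

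**Lemma 1.** Let $X\in\mathbb R^{n\times n}$ with $\|X\|\le R$. Let $\Gamma$ be a contour in $\{|z|\le R\}$ of length at most $R$, at distance at least $\rho>0$ from the spectrum of $X$. For $g$ continuous on $\Gamma$,

$$\frac1{2\pi\mathrm i}\oint_\Gamma g(z)(zI-X)^{-1}dz=\sum_{j=0}^{n-1}c_jX^j,\qquad\sum_j|c_j|\le C(n,R)\,\rho^{-n}\max_\Gamma|g|.$$

If the integral is a real matrix, the $c_j$ can be taken real.

*Proof.* Let $\chi(z)=\det(zI-X)=\sum_l\chi_lz^l$. The Cayley–Hamilton theorem gives

$$\chi(z)(zI-X)^{-1}=\sum_{j=0}^{n-1}\Big(\sum_{l>j}\chi_lz^{l-j-1}\Big)X^j.$$

On $\Gamma$ the inner sums are bounded in terms of $n$ and $R$, and $|\chi(z)|\ge\rho^n$. Integration gives the first claim, and taking real parts gives the second. $\square$

**Lemma 2.** If $\|A\|\le L$, then $I$ and $A$ belong to $C\operatorname{aco}\{e^{tA}:\underline\tau\le t\le\overline\tau\}$.

*Proof.* Choose $h>0$ with $nh\le\overline\tau-\underline\tau$ and $e^{hL}\le5/4$. Then $X=e^{hA}$ satisfies $\|X-I\|\le1/4$ and has principal logarithm $hA$. Apply Lemma 1 on the circle $|z-1|=1/2$ to the functions $z^{-\underline\tau/h}$ and $h^{-1}z^{-\underline\tau/h}\log z$. This expresses $e^{-\underline\tau A}$ and $Ae^{-\underline\tau A}$ as combinations of $e^{jhA}$, $0\le j<n$, with bounded real coefficients. Multiplying by $e^{\underline\tau A}$ finishes the proof. $\square$

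## 3. Contraction Analysis With Almost Invariant Subspaces

### 3.1 An Upper Bound on the Defect

For modes $r\ne q$, an *$(r,q)$-block* is a finite signal made of the following pieces, in this order:

1. $2n$ rounds, each visiting the modes $r+1,\dots,r+M$ (modulo $M$), with every duration chosen freely in $[\underline\tau,\overline\tau]$;
2. mode $q$ for the time $\overline\tau$;
3. $N-2$ repetitions of a short *interruption* by mode $r$, followed by mode $q$ for the time $2\overline\tau$.

As the durations of the interruptions tend to zero, the transition matrix of the block tends to

$$e^{HA_q}Y,\qquad H=(2N-3)\overline\tau,$$

where $Y$ is the transition matrix of part 1. Let $\mathcal B_{rq}$ be the set of these limits. A block thus imitates an uninterrupted run of mode $q$ of length about $2\overline\tau N$. This is twice what (2) allows for a single activation.

**Lemma 3.** Let $q_0,q_1,\dots$ be modes with $q_j\ne q_{j-1}$. A concatenation of $(q_{j-1},q_j)$-blocks, $j\ge1$, belongs to $\Sigma_N$ if its interruptions last at most $\overline\tau$ in total. The same holds if part 1 is omitted from all blocks.

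*Proof.* Consecutive pieces have different modes, so every piece after the first begins with an activation. Give each piece in part 1 the weight $1$, and every other piece its duration divided by $\overline\tau$. Let weight accumulate uniformly along each piece. The weight $\omega_p(s,t)$ collected by mode $p$ in $(s,t]$ then lies between $T_p(s,t)/\overline\tau$ and $T_p(s,t)/\underline\tau$. It therefore suffices to show that $|\omega_p(s,t)-N_p(s,t)|\le N$.

Let $z_p(t)$ be $\omega_p(0,t)$ minus the number of pieces of mode $p$ begun in $[0,t]$, plus $N-2$ if $p=q_0$.

First disregard the weight of the interruptions. A complete piece in part 1 or 2 leaves every $z_p$ unchanged. Each repetition in part 3 lowers $z_r$ by one and raises $z_q$ by one. By induction, just before an $(r,q)$-block one has $z_r=N-2$ and $z_p=0$ for $p\ne r$. Hence all values between pieces lie in $[0,N-2]$. Within a piece, the active counter drops by one and then does not decrease, so it stays in $[-1,N-2]$.

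The interruptions add a total weight of at most one. Thus $z_p(t)\in[-1,N-1]$ for all $t$, and $|\omega_p(s,t)-N_p(s,t)|=|z_p(t)-z_p(s)|\le N$. $\square$

**Lemma 4.** Suppose that the modes are linear and $\Phi_\sigma$ is bounded for each $\sigma\in\Sigma_N$. Then there are norms $\nu_1,\dots,\nu_M$ on $\mathbb R^n$ such that

$$\nu_q(Xx)\le\nu_r(x)\qquad\text{for all }r\ne q,\ X\in\operatorname{aco}\mathcal B_{rq},\ x\in\mathbb R^n. \tag{4}$$

*Proof.* Let $\mathcal P_r$ consist of $I$ and all products $X_j\cdots X_1$ with $X_l\in\mathcal B_{q_{l-1}q_l}$ and $q_0=r$. Suppose that $\mathcal P_r$ is unbounded. The block matrices have uniformly bounded inverses. By appending one block where necessary, the products with $q_j=r$ are therefore unbounded as well.

Construct a signal in steps $m=1,2,\dots$. Let $\Phi$ be the invertible transition matrix of the part built so far. Choose a nonempty product $X\in\mathcal P_r$ with $q_j=r$ and $\|X\Phi\|>m$. Append the corresponding blocks, with interruptions of total length at most $2^{-m}\overline\tau$ and short enough to preserve this strict inequality. By Lemma 3 the resulting signal lies in $\Sigma_N$. Its transition matrix is unbounded, a contradiction.

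Hence $\nu_r(x)=\sup_{X\in\mathcal P_r}\|Xx\|$ is a norm. For $X\in\mathcal B_{rq}$ one has $\mathcal P_qX\subseteq\mathcal P_r$, which gives (4). The triangle inequality extends it to $\operatorname{aco}\mathcal B_{rq}$. $\square$

The next lemma turns weak coupling between $M$ directions into a chain of almost invariant subspaces. It is the source of the number $n-M+1$.

**Lemma 5.** Let $\|A_q\|\le L$, $R\ge1$ and $\zeta>0$. Suppose that vectors $u_q,v_q$, $q\in\mathcal M$, satisfy $\|v_q\|=1$, $\|u_q\|\le R$, $u_q^Tv_q=1$, and

$$|u_q^TWv_r|\le\zeta\qquad\text{for all }r<q\text{ and all words }W\text{ of length at most }n. \tag{5}$$

If $n\ge M$, then $\delta_M(\mathbf A)^{n-M+1}\le CR^M\zeta$. If $n<M$, then $1\le CR^M\zeta$.

*Proof.* Put $d=\max\{n-M+1,0\}$. For $0<\varepsilon\le L$, define

$$\Lambda_{j,s}=\big(2(n+1)R\big)^j\Big(\frac{1+nL}{\varepsilon}\Big)^s.$$

It is shown below that

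$$\sqrt n\,\Lambda_{M,d}\,\zeta\le\tfrac12\quad\Longrightarrow\quad n\ge M\ \text{ and }\ \delta_M\le\sqrt n\,\varepsilon. \tag{6}$$

This proves the lemma. Indeed, if $n<M$, the premise must fail, with $d=0$. If $n\ge M$ and $\delta_M>0$, it must fail for $\varepsilon=\delta_M/(2\sqrt n)$.

Assume the premise of (6). Build an orthonormal list $y_1,y_2,\dots$, initially empty, with current span $\mathbb K$. Stage $j=1,\dots,M$ consists of two operations.

- *Insertion.* Append the normalized component of $v_j$ orthogonal to $\mathbb K$.
- *Extensions.* While some $A_qy_i$ has distance greater than $\varepsilon$ from $\mathbb K$, append its normalized component orthogonal to $\mathbb K$. At most $d$ extensions are permitted over all stages together.

The following is maintained by induction. After $j$ insertions and $s$ extensions, each $y_i$ is a linear combination of vectors $Wv_r$ with $r\le j$ and $W$ of length at most $s$. The absolute values of its coefficients sum to at most $\Lambda_{j,s}$.

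An extension forms $A_qy_i-\sum_l(y_l^TA_qy_i)y_l$ and divides it by a number greater than $\varepsilon$. This multiplies the coefficient bound by at most $(1+nL)/\varepsilon$.

Before $v_j$ is inserted, (5) and $s\le d\le n$ give $|u_j^Ty_i|\le\Lambda_{M,d}\zeta$ for all $i$. Hence $|u_j^T\Pi_{\mathbb K}v_j|\le1/2$. Since $u_j^Tv_j=1$, it follows that

$$\|v_j-\Pi_{\mathbb K}v_j\|\ge\frac1{2R}.$$

The insertion is therefore possible, and the new coefficient sum is at most $2R(1+n\Lambda_{j-1,s})\le\Lambda_{j,s}$. This completes the induction.

The final list has $M+s$ orthonormal vectors. Thus $n\ge M$ and $s\le n-M<d$, so the limit on extensions was never reached. Consequently, the span $\mathbb K_j$ at the end of stage $j$ is within distance $\varepsilon$ of $A_qy_i$ for every $q$ and every $y_i\in\mathbb K_j$. This yields $\|(I-\Pi_{\mathbb K_j})A_q\Pi_{\mathbb K_j}\|\le\sqrt n\,\varepsilon$. As $\{0\}\ne\mathbb K_1\subsetneq\dots\subsetneq\mathbb K_M$, the first $M-1$ of these subspaces prove (6). $\square$

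**Theorem 1.** Let linear modes satisfy (3), and suppose that $\Phi_\sigma$ is bounded for each $\sigma\in\Sigma_N$. If $n\ge M$, then

$$\delta_M(\mathbf A)^{\,n-M+1}\le C\,N^{n(M+1)}e^{-2a\overline\tau N}. \tag{7}$$

If $n<M$, then (7) holds with $1$ on the left, so that $N$ is bounded in terms of $n,M,a,L,\underline\tau,\overline\tau$.

*Proof.* Fix $q$. At most $n-1$ eigenvalues of $A_q$ have their real part in $(a-1/N,a)$. Divide this interval into $n$ equal open subintervals, and let $\xi$ be the midpoint of one that contains no such real part. The boundary $\Gamma$ of the rectangle

$$\xi\le\operatorname{Re}z\le L+1,\qquad|\operatorname{Im}z|\le L+1$$

has distance at least $1/(2nN)$ from the spectrum. Let $E_q$ be the spectral projection of $A_q$ for the eigenvalues inside $\Gamma$. It is real, and it is nonzero by (3).

Since $a\le L$, one has $|e^{-Hz}|\le e^{-H(a-1/N)}\le Ce^{-2a\overline\tau N}$ on $\Gamma$. Lemma 1 with $g=1$ and with $g(z)=e^{-Hz}$ gives $\|E_q\|\le CN^n$ and

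$$E_q=e^{HA_q}\sum_{j=0}^{n-1}c_jA_q^j,\qquad\sum_j|c_j|\le CN^ne^{-2a\overline\tau N}. \tag{8}$$

Let $r\ne q$, and let $W'$ be a word of length at most $2n$. Assign its letters, from right to left, to the pieces of the same mode in successive rounds of an $(r,q)$-block. Assign $I$ to all other pieces of part 1. Applying Lemma 2 to each piece shows that $e^{HA_q}W'\in C\operatorname{aco}\mathcal B_{rq}$.

Together with (8), this gives, for every word $W$ of length at most $n$,

$$E_qW\in\zeta\operatorname{aco}\mathcal B_{rq},\qquad\zeta=CN^ne^{-2a\overline\tau N}.$$

By Lemma 4,

$$\nu_q(E_qWx)\le\zeta\,\nu_r(x)\qquad\text{for all }r\ne q,\ x\in\mathbb R^n. \tag{9}$$

Let $m_q>0$ be the minimum of $\nu_q$ over the Euclidean unit vectors in the range of $E_q$, attained at $v_q$. Renumber the modes so that $m_1\le\dots\le m_M$. For $r<q$, inequality (9) implies

$$m_q\|E_qWv_r\|\le\nu_q(E_qWv_r)\le\zeta m_r\le\zeta m_q.$$

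Hence the vectors $v_q$ and $u_q=E_q^Tv_q$ satisfy the assumptions of Lemma 5 with $R=CN^n$. That lemma gives both claims. $\square$

**Remark 1.** Theorem 1 applies to nonlinear modes with a common equilibrium at which the Jacobians satisfy (3), because contraction makes the variational system along that equilibrium bounded.

It also gives growth rates. Replacing each $A_q$ by $A_q-\rho I$, with $0\le\rho<a$, leaves the defect unchanged. If (7) fails with $a-\rho$ in place of $a$ and with the constant for $2L$, then $e^{-\rho t}\Phi_\sigma(t)$ is unbounded for some $\sigma\in\Sigma_N$.

### 3.2 A Seminorm Criterion With Almost Invariant Kernels

The modes may now be nonlinear. Let $\Pi_i$, $i\in\mathcal I$, be finitely many orthogonal projections with $\bigcap_i\ker\Pi_i=\{0\}$. The seminorms $\|\Pi_i\,\cdot\,\|$ then form a separating family.

For each $i$, let $\mathcal U_i\subseteq\mathcal M$ contain at most one mode, which is allowed to expand the $i$-th seminorm. Given $\eta_{\mathcal S},\eta_{\mathcal U}>0$ and $\beta_{\mathcal S}>1>\beta_{\mathcal U}>0$, put

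$$(\mu_{q,i},\beta_{q,i})=\begin{cases}(\eta_{\mathcal U},\beta_{\mathcal U}),&q\in\mathcal U_i,\\(-\eta_{\mathcal S},\beta_{\mathcal S}),&q\notin\mathcal U_i.\end{cases}$$

Suppose that symmetric matrices $P_{q,i}$ and constants $\underline m,\overline m>0$ satisfy, for all $i$, $x$ and $r\ne q$,

$$\begin{gathered}\underline m\,\Pi_i\preceq P_{q,i}\preceq\overline m\,\Pi_i,\qquad P_{r,i}\preceq\beta_{q,i}P_{q,i},\\ P_{q,i}A_q(x)\Pi_i+\Pi_iA_q(x)^TP_{q,i}\preceq2\mu_{q,i}P_{q,i}.\end{gathered} \tag{10}$$

These are the matrix inequalities in Lemma 1 of Baum et al. (2025). When all transitions are allowed, the restriction on $\mathcal U_i$ loses nothing, since two expanding modes would force $P_{q,i}\preceq\beta_{\mathcal U}^2P_{q,i}$. The dwell and leave time conditions of that lemma say that the following number is positive:

$$\lambda=\min\Big\{\eta_{\mathcal S}-\frac{\ln\beta_{\mathcal S}}{2\underline\tau},\ -\frac{\ln\beta_{\mathcal U}}{2\overline\tau}-\eta_{\mathcal U}\Big\}.$$

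Invariance of the kernels is replaced by a bound along the edges $j\to i$ of a directed graph on $\mathcal I$:

$$\|\Pi_iA_q(x)(I-\Pi_i)y\|\le\varepsilon\sum_{j\to i}\|\Pi_jy\|\qquad\text{for all }i,q,x,y. \tag{11}$$

Exact invariance is the case $\varepsilon=0$. Call a vertex $i$ *expanding* if $\mathcal U_i\ne\emptyset$.

**Theorem 2.** Assume (10) and (11). Suppose that all in-degrees are at most $\kappa$. Suppose also that every walk of positive length between expanding vertices, equal or distinct, has at least $\ell\ge1$ edges. If

$$\kappa\,\varepsilon\sqrt{\overline m/\underline m}\;\Big(\frac{\beta_{\mathcal S}}{\beta_{\mathcal U}}\Big)^{\frac{N+1}{2\ell}}<\lambda, \tag{12}$$

then (1) is contracting for every $\sigma\in\Sigma_N$.

*Proof.* Let $\dot y=A_{\sigma(t)}(x(t))y$ along any solution of (1). Put $w_i=(y^TP_{\sigma(t),i}\,y)^{1/2}$ and $\varepsilon'=\varepsilon\sqrt{\overline m/\underline m}$.

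While mode $q$ is active, split $A_qy=A_q\Pi_iy+A_q(I-\Pi_i)y$ and use $P_{q,i}=P_{q,i}\Pi_i$. Then (10) and (11) give, almost everywhere,

$$\dot w_i\le\mu_{q,i}w_i+\varepsilon'\sum_{j\to i}w_j.$$

This includes the zeros of the locally Lipschitz function $w_i\ge0$, where its derivative vanishes if it exists. When mode $q$ is left, $w_i$ is multiplied by at most $\beta_{q,i}^{1/2}$.

Let $N'_q(s,t)$ count the departures from $q$ in $(s,t]$, so that $|N_q'-N_q|\le1$. Variation of constants yields

$$w_i(t)\le G_i(0,t)w_i(0)+\varepsilon'\sum_{j\to i}\int_0^tG_i(s,t)w_j(s)\,ds, \tag{13}$$

where

$$\ln G_i(s,t)=\sum_q\Big(\mu_{q,i}T_q(s,t)+\tfrac12N_q'(s,t)\ln\beta_{q,i}\Big).$$

By (2), the summand for mode $q$ is at most

$$-\lambda T_q(s,t)+\tfrac12(N+1)\,|\ln\beta_{q,i}|. \tag{14}$$

Now iterate (13). The remainder tends to zero because all functions involved are bounded on $[0,t]$. The term of order $k$ is a sum over walks $i_0\to\dots\to i_k=i$ of the integrals of

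$$(\varepsilon')^k\,w_{i_0}(0)\prod_{l=0}^kG_{i_l}(s_l,s_{l+1})$$

over $0=s_0<s_1<\dots<s_{k+1}=t$.

Fix such a walk, and let $j_q$ be the number of indices $l$ with $q\in\mathcal U_{i_l}$. For mode $q$, apply (14) to each of these $j_q$ intervals. On all other intervals the summand for $q$ has the same coefficients. These intervals can therefore be merged into at most $j_q+1$ intervals before (14) is applied.

The assumption on walks gives $\sum_qj_q\le1+k/\ell$. With $\Theta=(\beta_{\mathcal S}/\beta_{\mathcal U})^{(N+1)/2}$, it follows that

$$\prod_{l=0}^kG_{i_l}(s_l,s_{l+1})\le\beta_{\mathcal S}^{M(N+1)/2}\,\Theta^{1+k/\ell}e^{-\lambda t}.$$

There are at most $\kappa^k$ walks, and the domain of integration has volume $t^k/k!$. Summing over $k$ gives

$$\max_iw_i(t)\le\beta_{\mathcal S}^{M(N+1)/2}\,\Theta\;e^{-(\lambda-\kappa\varepsilon'\Theta^{1/\ell})t}\max_iw_i(0).$$

The decay rate is positive by (12). Since the family is separating, $\max_iw_i$ is uniformly equivalent to $\|y\|$. No constant depends on the solution $x(\cdot)$, so integration along the segment between two initial states proves contraction. $\square$

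### 3.3 The Exact Exponent

**Theorem 3.** Let $2\le M\le n$, $a>0$ and $L>a\overline\tau/\underline\tau$, and put $d=n-M+1$. There are $c,C,N_0>0$, depending only on $n,M,a,L,\underline\tau,\overline\tau$, such that the following holds for $N\ge N_0$.

**(a)** For $2\le k\le M$,

$$c\,N^{-1}e^{-2a\overline\tau N/d}\;\le\;\Delta_k(N)\;\le\;C\,N^{n(M+1)/d}\,e^{-2a\overline\tau N/d}.$$

In particular,

$$\lim_{N\to\infty}\frac{\ln\Delta_k(N)}N=-\frac{2a\overline\tau}{n-M+1}.$$

**(b)** For $M<k\le n$, one has $\Delta_k(N)\ge c$.

*Proof.* The upper bound in (a) follows from Theorem 1 and $\delta_k\le\delta_M$. The lower bounds use one construction with two different graphs.

*Construction.* Fix $b$ with $a\overline\tau/\underline\tau<b<L$, and distinct numbers $b_1,\dots,b_n\in[b,L)$. Let $D_q$ be diagonal, with entry $a$ in position $q$ and entry $-b_i$ in each position $i\ne q$. For a directed graph on $\{1,\dots,n\}$ without loops, let $J_{ij}=1$ if $j\to i$ and $J_{ij}=0$ otherwise. Set

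$$A_2=D_2+\varepsilon J,\qquad A_q=D_q\quad(q\ne2). \tag{15}$$

For small $\varepsilon\in(0,1]$, all norms are at most $L$. Moreover, $e^{tA_2}\ge e^{tD_2}$ entrywise for $t\ge0$, so $A_2$ has an eigenvalue with real part at least $a$. Thus (3) holds.

*The graph for (a).* If $n=M$, take all edges between distinct vertices. If $n>M$, take the path $M+1\to\dots\to n$, together with the edges $q\to M+1$ and $n\to q$ for all $q\le M$. In both cases the graph is strongly connected. Every walk of positive length between vertices of $\{1,\dots,M\}$ has at least $d$ edges.

*Contraction.* Let $\Pi_i$ project onto the $i$-th coordinate. Put $\mathcal U_i=\{i\}$ for $i\le M$ and $\mathcal U_i=\emptyset$ otherwise. For $\beta>1$, define

$$P_{q,i}=\begin{cases}\beta\,\Pi_i,&q=i,\\ \Pi_i,&q\ne i,\end{cases}\qquad\beta_{\mathcal S}=\beta,\quad\beta_{\mathcal U}=1/\beta. \tag{16}$$

Then (10) and (11) hold with $\eta_{\mathcal U}=a$, $\eta_{\mathcal S}=b$ and $\overline m/\underline m=\beta$.

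Choose $\beta=e^{2(a+1/N)\overline\tau}$. For large $N$ this gives $\lambda=1/N$. With $\kappa=n$ and $\ell=d$, condition (12) becomes

$$n\,\varepsilon\,\beta^{1/2+(N+1)/d}<1/N.$$

It holds for $\varepsilon=c_0N^{-1}e^{-2a\overline\tau N/d}$ with a sufficiently small constant $c_0>0$. By Theorem 2, the system is contracting for every $\sigma\in\Sigma_N$.

*The defect.* It remains to show that $\delta:=\delta_2(\mathbf A)\ge c\,\varepsilon$. Let $\Pi$ be the projection onto a minimizing subspace. Since $D_1$ is symmetric,

$$\|D_1\Pi-\Pi D_1\|=\|(I-\Pi)D_1\Pi-\Pi D_1(I-\Pi)\|\le2\delta.$$

The diagonal entries of $D_1$ are distinct, so $|\Pi_{ij}|\le C\delta$ for $i\ne j$. Also,

$$\Pi_{ii}(1-\Pi_{ii})=\sum_{j\ne i}\Pi_{ij}^2\le C\delta.$$

Rounding the diagonal of $\Pi$ therefore gives a projection $Q$ onto a set $S$ of coordinates with $\|\Pi-Q\|\le C_1\delta$, where $C_1$ does not depend on $N$.

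If $C_1\delta\ge1$, the claim follows from $\varepsilon\le1$. Otherwise $Q\ne0$ and $Q\ne I$, because $\|\Pi\|=\|I-\Pi\|=1$. By strong connectivity some edge leaves $S$, and hence

$$\varepsilon\le\|(I-Q)A_2Q\|\le(1+2LC_1)\,\delta.$$

Since $\delta_k\ge\delta_2$, this proves (a).

*Part (b).* Use (15) with the graph whose only edges form the cycle $M\to M+1\to\dots\to n\to M$. Then $\|J\|=1$. Fix a small $\varepsilon>0$, independent of $N$, with $(a+\varepsilon)\overline\tau<(b-\varepsilon)\underline\tau$.

Let $\Pi_i$ project onto coordinate $i$ for $i<M$, and let $\Pi_M$ project onto the remaining coordinates. Their kernels are exactly invariant, so (11) holds with right-hand side zero. Take $\mathcal U_i=\{i\}$, $\eta_{\mathcal U}=a+\varepsilon$ and $\eta_{\mathcal S}=b-\varepsilon$. Use (16) with $\eta_{\mathcal U}\overline\tau<\frac12\ln\beta<\eta_{\mathcal S}\underline\tau$. Then (10) holds and $\lambda>0$, so Theorem 2 gives contraction for every $N$.

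A common invariant subspace is spanned by coordinate vectors, because $D_1$ has distinct eigenvalues. Invariance under $A_2$ forces it to contain all or none of the coordinates $M,\dots,n$. A chain of such subspaces has at most $M-1$ proper nonzero members. Therefore $\delta_k(\mathbf A)\ge\delta_{M+1}(\mathbf A)>0$, and this bound does not depend on $N$. $\square$

## 4. Numerical Examples

In an orthonormal eigenbasis, the linear part of the example of Baum et al. (2025) is the case $\varepsilon=0$ of

$$A_1=\begin{bmatrix}0.5&0\\0&-2\end{bmatrix},\qquad A_2=\begin{bmatrix}-2&\varepsilon\\\varepsilon&0.5\end{bmatrix}.$$

Take $\underline\tau=0.2$ and $\overline\tau=0.35$, which lie in the range admitted there. For $\varepsilon=0$ the system is contracting for every chatter bound. Let now $0<\varepsilon\le0.1$.

To certify contraction, use (16) with $\beta=e^{0.7(0.5+\gamma)}$ and $\gamma=1/(0.7(N+1.5))$. Then $\lambda=\gamma$ and $\kappa=\ell=1$, and (12) reads

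$$0.7\,(N+1.5)\,e^{1+0.35(N+1.5)}\,\varepsilon<1.$$

To exclude contraction, use blocks without part 1. The largest eigenvalue of $A_2$ is at least $0.5$. The squared first entry of its unit eigenvector is $\frac12\big(1-(1+0.64\varepsilon^2)^{-1/2}\big)\ge0.15\,\varepsilon^2$. The nonnegative matrix $e^{HA_2}e^{HA_1}$ thus has a diagonal entry of at least $0.15\,\varepsilon^2e^H$. If this exceeds one, its powers are unbounded, and the construction in Lemma 4 gives a signal in $\Sigma_N$ with unbounded transition matrix.

Evaluating the two conditions gives:

| $\varepsilon$ | Contracting for all $\sigma\in\Sigma_N$ | Unbounded for some $\sigma\in\Sigma_N$ |
|---|---|---|
| $10^{-3}$ | $N\le9$ | $N\ge24$ |
| $10^{-6}$ | $N\le26$ | $N\ge44$ |
| $10^{-12}$ | $N\le63$ | $N\ge84$ |

A simulation with the periodic signal of activation time $0.35$ would not reveal this sensitivity. Its transition matrix over one period has norm at most $e^{-0.525}+e^{0.35}(e^{0.35\varepsilon}-1)<0.65$.

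For a second example, take the system from Theorem 3(a) with $M=2$, $n=5$, $a=0.5$, $b=2$ and the same times. Here $\kappa=2$ and $\ell=4$. With $\beta$ as above, $s=(N+3)/4$ and $\gamma=1/(0.7s)$, condition (12) becomes $1.4\,s\,e^{1+0.35s}\varepsilon<1$ for $s\ge3.5$. For $\varepsilon=10^{-6}$ it holds at $N=102$. This is about four times the planar value, in line with $n-M+1=4$.

## 5. Conclusion

For $M\le n$ bounded, strictly unstable linear modes, contraction under average dwell and leave times forces a chain of $M-1$ subspaces that are invariant up to an error exponentially small in the chatter bound. For $L>a\overline\tau/\underline\tau$, the exponent $2a\overline\tau/(n-M+1)$ and the length of the chain are both optimal. No method for selecting subspaces can therefore relax invariance by more than this amount, and quadratic seminorms already attain the exponent.

The analysis allows all transitions, uses the same time constants for all modes, and measures the defect in a fixed Euclidean norm. The exact polynomial factor in Theorem 3 remains open, as does the exponent for restricted transition graphs.
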